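\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{B_\star}
\newcommand{\T}{T_\star}
\newcommand{\cmin}{c_{\min}}
\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\tilde{\mathcal{O}}}
\newcommand{\ssp}{\texttt{PSRL-SSP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Regret Proof for Posterior Sampling in\\ Stochastic Shortest Path Models via a Concave Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit posterior sampling for the Stochastic Shortest Path (SSP) problem with unknown transitions. Jafarnia-Jahromi, Chen, Jain and Luo showed that their algorithm \ssp{} has Bayesian regret $\order(\B S\sqrt{AK}L^2+S^2A\sqrt{\B^3/\cmin}\,L^2)$ over $K$ episodes. Here $S$ and $A$ count states and actions, $\B$ bounds the optimal cost-to-go, $\cmin$ bounds the costs from below, and $L=\log(\B SAK/\cmin)$. We give a short, elementary proof of this theorem. The idea is to telescope a slightly concave function of the sampled value, whose curvature cancels the variance at every step. The proof needs no confidence sets, no Bernstein inequality, no division of epochs into intervals, and no bound on a sum of variances. For the same algorithm and the same priors, it gives the stronger bound $\order(\B S\sqrt{AK}L+\B S^2AL^2)$.
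\end{abstract}

\section{Introduction}

In a Stochastic Shortest Path (SSP) model, an agent pays a cost at each step until it arrives at a goal state. In the learning version of the problem the transition kernel is unknown, the task is repeated for $K$ episodes, and the \textit{regret} is the cost paid in excess of the optimal policy's. The length of an episode depends on the agent's behavior and has no a priori bound.

Most algorithms for this problem explore by optimism. \textit{Posterior Sampling} (PS) explores by drawing a model from the posterior and acting optimally for it during an \textit{epoch}. \citet{jcjl} designed the first PS algorithm for SSP models, \ssp, and bounded its Bayesian regret by $\otil(\B S\sqrt{AK})$ plus a lower order term.

The hard part of that result is keeping the minimum cost $\cmin$ out of the leading term. An episode can take about $\B/\cmin$ steps, so the model error cannot be charged at its worst-case rate in every step. The usual remedy is to weight the error by the variance of the value function and then to bound the sum of these variances. That sum depends in turn on the model error and on the total cost, and most of the proof goes into resolving this circularity.

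In this paper, we show that the variances never have to be summed. We replace the sampled value $V$ by $\phi(V)$, where $\phi$ is a concave quadratic close to the identity. The gap in Jensen's inequality for $\phi$ is a second moment, and it cancels the second moment produced by the model error. Only the squared Hellinger distance between the true and sampled transitions remains, and a likelihood ratio controls it. The proof consists of four short lemmas and one telescoping sum. The only result about SSP models that it imports is the Bellman equation.

\paragraph*{Related Work.}
\textbf{Posterior Sampling.} PS originates with \citet{thompson}. Its Bayesian analysis rests on the equality in law of the sampled and true models \citep{osband,russo}, which \citet{ouyang} applied to epochs of random length. \citet{goo} recently proved that PS is minimax optimal in finite-horizon MDPs, using Bernstein confidence sets and three variance sums.

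\textbf{Online Learning in SSP.} \citet{tarb20} began the study of regret in general SSP models. \citet{rosenberg} obtained $\otil(\B S\sqrt{AK})$ and the lower bound $\Omega(\B\sqrt{SAK})$, which was matched by \citet{cohen}, \citet{tarb21} and \citet{chen}. \citet{xu} match it with an optimistic variant of PS. These upper bounds concern other algorithms and do not imply the theorem proved here.

\textbf{Sources of the Technique.} Bounding a total variance through squared values is standard \citep{azar,tarb21,chen,goo}, and our potential builds that calculation into the regret decomposition. The closest precedent is due to \citet{lee}. For a bonus-based finite-horizon algorithm, they separate the variance from the visit count with a free parameter and absorb it into a quadratic function of the optimal value. Comparing two means through a variance and a Hellinger-type distance appears in \citet{kwang} and \citet{zwang}. Our likelihood ratio estimate is the method of types \citep[Chapter~11]{cover}. Our contribution is to combine these ideas into a one-step inequality (Lemma~\ref{lem:jensen}) and a single moment bound that together replace the variance analysis of \ssp.

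\textbf{Comparison with \citet{jcjl}.} Theirs is the only earlier proof of the theorem that we know. It uses twelve lemmas. Following \citet{rosenberg}, it classifies state-action pairs as known or unknown, cuts epochs into intervals by four rules, constructs Bernstein confidence sets and accounts for their failure, bounds the variance in each interval by optional stopping, and solves a quadratic inequality for the total cost. None of these steps occurs here. The later variance arguments cited above also avoid intervals, but they keep the confidence events, the variance sums and a self-bounding inequality for the main term. We use self-bounding only crudely, to estimate a logarithm. From \citet{jcjl} and \citet{ouyang} we keep the device of bounding the episodes of an epoch by a number known at its start. Lemma~\ref{lem:epochs} is a form of their epoch count, with a shorter proof.

\section{Preliminaries}

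An SSP model has a set $\calS$ of $S$ states, a set $\calA$ of $A$ actions, a known cost $c:\calS\times\calA\to[0,1]$, an initial state $\sinit\in\calS$, and a goal $g\notin\calS$. Put $\calS^+=\calS\cup\{g\}$. A kernel $\theta$ assigns to each pair $x=(s,a)$ a distribution $\theta(x)$ on $\calS^+$. A stationary policy is \textit{proper} if it reaches $g$ almost surely from every state. Let $V(s;\theta)$ be the optimal expected cost from $s$, with $V(g;\theta)=0$. For distributions $p,q$ and a function $f$ on $\calS^+$, write
\[
pf:=\sum_y p(y)f(y),\qquad H^2(p,q):=\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2 .
\]
The Hellinger distance $H$ is a Euclidean distance between square roots, so it obeys the triangle inequality. Also $H^2\le2$. Logarithms are natural.

The true kernel $\theta_*$ is drawn once from a known prior $\mu_1$. The prior is arbitrary, subject to the following condition of \citet{jcjl}.

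\begin{assumption}\label{ass:ssp}
Every $\theta$ in the support of $\mu_1$ admits a proper policy, gives each improper policy infinite expected cost from some state, and satisfies $\max_sV(s;\theta)\le\B$.
\end{assumption}

For such $\theta$, \citet{bt} show that there is a proper, deterministic, stationary optimal policy $\pi^*(\cdot;\theta)$ and that the Bellman equation holds:
\begin{equation}\label{eq:bellman}
V(s;\theta)=c(x)+\theta(x)V(\cdot;\theta)\qquad\text{for }s\in\calS,\ x=(s,\pi^*(s;\theta)).
\end{equation}

At step $t=1,2,\dots$ the agent is in state $s_t$, plays $a_t$, and observes $s_t'\sim\theta_*(x_t)$, where $x_t=(s_t,a_t)$ and $s_1=\sinit$. If $s'_t\ne g$, then $s_{t+1}=s_t'$. Otherwise the next episode begins at $s_{t+1}=\sinit$. With $T_K$ the last step of episode $K$, the \textit{Bayesian regret} is
\[
R_K:=\E\Big[\sum_{t=1}^{T_K}c(x_t)-KV(\sinit;\theta_*)\Big].
\]
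It is taken to be infinite unless $T_K<\infty$ almost surely.

\section{The Posterior Sampling Algorithm for SSP Models}

We recall \ssp{} from \citet[Algorithm~1]{jcjl}. Let $\calF_t$ be generated by everything the agent has observed or sampled before step $t$, and let $\mu_t$ be the posterior law of $\theta_*$ given $\calF_t$. Let $k_t$ be the index of the episode containing step $t$, and let $n_t(x)$ be the number of steps $u<t$ with $x_u=x$.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm \ssp.} Set $t_1=1$ and $K_0=1$. For epochs $\ell=1,2,\dots$:
\begin{enumerate}
\item Draw $\theta_\ell\sim\mu_{t_\ell}$ using fresh randomness.
\item Play $a_t=\pi^*(s_t;\theta_\ell)$ for $t_\ell\le t<t_{\ell+1}$, where $t_{\ell+1}$ is the first $t>t_\ell$ such that
\[
\text{(i) } k_t-k_{t_\ell}>K_{\ell-1}\qquad\text{or}\qquad\text{(ii) } n_t(x)>2n_{t_\ell}(x)\text{ for some }x.
\]
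\item Set $K_\ell=k_{t_{\ell+1}}-k_{t_\ell}$.
\end{enumerate}}}
\end{center}

These rules do not involve $K$, so in the analysis we let the algorithm run forever. Criterion (ii) makes every epoch finite. By construction, every step $t$ of epoch $\ell$ satisfies
\begin{equation}\label{eq:rules}
k_t-k_{t_\ell}\le K_{\ell-1},\qquad n_t(x)\le2n_{t_\ell}(x)\ \text{ for all }x,\qquad K_0+\dots+K_{\ell-1}=k_{t_\ell}.
\end{equation}

\paragraph*{Main Results.} Like \citet{jcjl}, we take $S,A\ge2$ and begin with positive costs.

\begin{assumption}\label{ass:cmin}
All costs are at least $\cmin>0$.
\end{assumption}

\begin{theorem}\label{thm1}
Under Assumptions~\ref{ass:ssp} and~\ref{ass:cmin}, for every $K\ge1$, \ssp{} satisfies
\[
R_K=\order\big(\B S\sqrt{AK}\,L+\B S^2AL^2\big),\qquad L=\log(\B SAK/\cmin),
\]
with an absolute implied constant.
\end{theorem}

Since $\B\ge V(\sinit;\theta_*)\ge\cmin$, we have $L\ge1$ and $\B\le\sqrt{\B^3/\cmin}$. Theorem~\ref{thm1} therefore implies
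\[
R_K=\order\Big(\B S\sqrt{AK}\,L^2+S^2A\sqrt{\B^3/\cmin}\,L^2\Big),
\]
which is Theorem~1 of \citet{jcjl}. Their condition $K\ge S^2A$ is not needed.

Zero costs are handled by the usual perturbation \citep{tarb20,rosenberg}. Let $\T$ bound the expected time that $\pi^*(\cdot;\theta)$ takes to reach $g$, over all starting states and all $\theta$ in the support of $\mu_1$.

\begin{theorem}\label{thm2}
Under Assumption~\ref{ass:ssp}, for $0<\epsilon\le1$, \ssp{} run with the costs $\max\{c,\epsilon\}$ has regret
\[
R_K=\order\big(\B S\sqrt{AK}\,L_\epsilon+(\B+\epsilon\T)S^2AL_\epsilon^2+\epsilon\T K\big),\qquad L_\epsilon=\log\big((\B/\epsilon+\T)SAK\big),
\]
with respect to the original costs.
\end{theorem}

The choice $\epsilon=(S^2A/K)^{2/3}$ recovers their second theorem (Appendix~\ref{app:thm2}). The choice $\epsilon=1/K$ removes its $K^{1/3}$ term.

\section{Theoretical Analysis}

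This section derives the regret bound from four lemmas. The remaining calculations are in Appendix~\ref{app}. The first lemma is the standard property of posterior sampling.

\begin{lemma}\label{lem:ps}
If $f\ge0$ is measurable and $X$ is $\calF_{t_\ell}$-measurable, then $\E[f(\theta_\ell,X)]=\E[f(\theta_*,X)]$.
\end{lemma}
\begin{proof}
On the event $\{t_\ell=t\}\in\calF_t$, the history $\calF_t$ determines $X$, and both $\theta_\ell$ and $\theta_*$ have conditional law $\mu_t$. Sum over $t$.
\end{proof}

Fix integers $T,m\ge1$, which are used only in the analysis. We stop at $\tau:=\min\{T,T_K\}$ and bound
\[
R(T):=\E\Big[\sum_{t=1}^{\tau}c(x_t)-KV(\sinit;\theta_*)\Big]\qquad\text{in terms of}\qquad\lambda:=\log(\E[\tau]+5SA)\ge1 .
\]
Note that $\{t\le\tau\}=\{t\le T,\ k_t\le K\}\in\calF_t$. Grouping the steps by state-action pair gives the harmonic sum bound
\begin{equation}\label{eq:harmonic}
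1\le\Lambda:=\sum_{t=1}^\tau\frac1{n_t(x_t)+1}\le SA(1+\log\tau).
\end{equation}

\textbf{Counting the Epochs.} Let $N$ be the number of epochs with $t_\ell\le\tau$. An epoch ended by (ii) adds at least $1/2$ to $\Lambda$, and an epoch ended by (i) completes more episodes than its predecessor. This gives the following bound.

\begin{lemma}\label{lem:epochs}
$N\le K/m+3m\Lambda$.
\end{lemma}

\textbf{A Concave Potential.} For $0\le v\le\B$ define
\begin{equation}\label{eq:phi}
\phi(v):=v+\frac{v(2\B-v)}{2m\B},\qquad\text{so that}\quad\phi(0)=0,\quad1\le\phi'\le2,\quad\phi(v)\le v+\frac{\B}{m}\le2\B .
\end{equation}
The key lemma says that Jensen's inequality for $\phi$ survives a change of distribution, at a price that is \emph{quadratic} in the Hellinger distance.

\begin{lemma}\label{lem:jensen}
For all distributions $p,q$ on $\calS^+$ and all $V:\calS^+\to[0,\B]$,
\[
p(\phi\circ V)\le\phi(qV)+10m\B H^2(p,q).
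\]
\end{lemma}

\textbf{Decomposing the Regret.} Let step $t$ lie in epoch $\ell$. Put $V_\ell:=V(\cdot;\theta_\ell)$, $\Phi_\ell:=\phi\circ V_\ell$ and $h_t:=H(\theta_*(x_t),\theta_\ell(x_t))$. Using \eqref{eq:bellman} with $\phi'\ge1$, and then Lemma~\ref{lem:jensen},
\begin{equation}\label{eq:step}
c(x_t)\le\phi\big(V_\ell(s_t)\big)-\phi\big(\theta_\ell(x_t)V_\ell\big)\le\Phi_\ell(s_t)-\theta_*(x_t)\Phi_\ell+10m\B h_t^2 .
\end{equation}
Sum \eqref{eq:step} over $t\le\tau$ and take expectations. There are at most $T$ terms, all bounded. Given $\calF_t$, $\theta_*$ and the current sample, $s_t'$ has law $\theta_*(x_t)$. We may therefore replace $\theta_*(x_t)\Phi_\ell$ by $\Phi_\ell(s_t')$.

The resulting sum telescopes within each epoch, except where the state is reset from $g$ to $\sinit$. If $z$ is the last step of epoch $\ell\le N$ that is at most $\tau$, then by \eqref{eq:rules} and \eqref{eq:phi},
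\[
\sum_{t=t_\ell}^{z}\big[\Phi_\ell(s_t)-\Phi_\ell(s_t')\big]
=\Phi_\ell(s_{t_\ell})-\Phi_\ell(s_z')+(k_z-k_{t_\ell})\Phi_\ell(\sinit)
\le2\B+K_{\ell-1}\Phi_\ell(\sinit).
\]
Apply Lemma~\ref{lem:ps} for each $\ell$ with $X=\mathbf 1\{t_\ell\le\tau\}K_{\ell-1}$. Since $\sum_{\ell=1}^NK_{\ell-1}=k_{t_N}\le K$,
\[
\E\Big[\sum_{\ell=1}^NK_{\ell-1}\Phi_\ell(\sinit)\Big]
=\E\Big[\phi\big(V(\sinit;\theta_*)\big)\sum_{\ell=1}^NK_{\ell-1}\Big]
\le K\,\E[V(\sinit;\theta_*)]+\frac{\B K}{m}.
\]
Altogether,
\begin{equation}\label{eq:decomp}
R(T)\le\frac{\B K}{m}+2\B\E[N]+10m\B\,\E\Big[\sum_{t=1}^\tau h_t^2\Big].
\end{equation}

\textbf{Bounding the Model Error.} The last sum in \eqref{eq:decomp} involves neither costs nor values. After $n$ visits to a pair, its true transition law is within squared Hellinger distance $\otil(S/n)$ of the empirical law. By Lemma~\ref{lem:ps}, so is the sampled one. Summing with \eqref{eq:harmonic} leads to the last lemma.

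\begin{lemma}\label{lem:hellinger}
$\E\big[\sum_{t=1}^\tau h_t^2\big]\le50S^2A\lambda^2$.
\end{lemma}

By \eqref{eq:harmonic} and Jensen's inequality, $\E[\Lambda]\le2SA\lambda\le S^2A\lambda^2$. Inserting Lemmas~\ref{lem:epochs} and~\ref{lem:hellinger} into \eqref{eq:decomp} gives
\begin{equation}\label{eq:master}
R(T)\le\frac{3\B K}{m}+506\,m\B S^2A\lambda^2\qquad\text{for all integers }m,T\ge1 .
\end{equation}
Theorem~\ref{thm1} follows by using \eqref{eq:master} twice (Appendix~\ref{app:thm1}). Taking $m=1$ shows that $\lambda=\order(L)$ uniformly in $T$; this is the only use of Assumption~\ref{ass:cmin}. Choosing $m$ to balance the two terms then gives the bound.

\section*{Conclusions}

Telescoping a concave function of the sampled value reduces the regret of \ssp{} to an epoch count and a sum of squared Hellinger distances. This proves the theorem of \citet{jcjl} without a variance analysis, saves a logarithm in the leading term, and leaves $\cmin$ only inside $L$. The bound is still a factor $\sqrt S$ above the lower bound, because the Hellinger distance measures the error in all directions at once. \citet{goo} remove that factor in finite-horizon MDPs, and it would be interesting to express their argument through a potential for SSP models.

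\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:epochs}}
\textbf{Lemma~\ref{lem:epochs}} (restated)\textbf{.} $N\le K/m+3m\Lambda$.

\begin{proof}
Mark an index $j\in\{0,\dots,N-1\}$ if $j=0$ or if (ii) holds at the end of epoch $j$. In the second case, some pair $x$ with $n_{t_j}(x)=n$ is visited at least $n+1$ times during epoch $j$. By \eqref{eq:rules}, these visits add at least $(n+1)/(2n+1)>1/2$ to $\Lambda$. Hence at most $1+2\Lambda\le3\Lambda$ indices are marked.

An unmarked $j$ has $K_j\ge K_{j-1}+1$ by (i). So each index $j$ either lies in $\{i,\dots,i+m-1\}$ for some marked $i$, or has $K_j\ge m$. There are at most $3m\Lambda$ indices of the first kind. There are at most $K/m$ of the second kind, because $K_0+\dots+K_{N-1}=k_{t_N}\le K$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:jensen}}
\textbf{Lemma~\ref{lem:jensen}} (restated)\textbf{.} If $0\le V\le\B$, then $p(\phi\circ V)\le\phi(qV)+10m\B H^2(p,q)$.

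\begin{proof}
Let $f=V-qV$ and $d=\sqrt p-\sqrt q$. Then $qf=0$, $|f|\le\B$, and $p-q=2\sqrt p\,d-d^2$. The inequality $2ab\le a^2/(4m\B)+4m\B b^2$, with $a=\sqrt p\,f$ and $b=d$, gives
\[
pf=\sum_y\big(2\sqrt{p(y)}\,d(y)-d(y)^2\big)f(y)\le\frac{p(f^2)}{4m\B}+(4m+1)\B H^2(p,q).
\]
The right side is nonnegative and $0\le\phi'(qV)\le2$, so
\[
\phi'(qV)\,pf\le\frac{p(f^2)}{2m\B}+10m\B H^2(p,q).
\]
Since $\phi$ is quadratic, its second-order expansion at $qV$ is exact:
\[
p(\phi\circ V)=\phi(qV)+\phi'(qV)\,pf-\frac{p(f^2)}{2m\B}.
\]
When the last two displays are combined, the terms in $p(f^2)$ cancel.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hellinger}}
\textbf{Lemma~\ref{lem:hellinger}} (restated)\textbf{.} $\E\big[\sum_{t=1}^\tau h_t^2\big]\le50S^2A\lambda^2$.

\begin{proof}
Let $\hat\theta_t(x)$ be the empirical law of the $n_t(x)$ next states observed from $x$ before step $t$, taken to be uniform if $n_t(x)=0$. Define
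\[
\Delta_t(x,\theta):=n_t(x)\,H^2\big(\hat\theta_t(x),\theta(x)\big).
\]

\emph{The true kernel.} Fix $t$ and $x$, and write $p=\theta_*(x)$. For a nonrandom distribution $r$ on $\calS^+$, consider the likelihood ratio
\[
M(r):=\prod_{u<t:\ x_u=x}\frac{r(s_u')}{p(s_u')},
\]
whose denominators are almost surely positive. Given $\theta_*$, $\calF_u$ and $x_u=x$, the factor for step $u$ has mean $\sum_{y:p(y)>0}r(y)\le1$. Hence $\E[M(r)]\le1$. On the event $\hat\theta_t(x)=r$, the inequality $\log w\ge2(1-w^{-1/2})$ gives
\[
\log M(r)=n_t(x)\sum_{y:r(y)>0}r(y)\log\frac{r(y)}{p(y)}\ge n_t(x)\Big(2-2\sum_y\sqrt{r(y)p(y)}\Big)=\Delta_t(x,\theta_*).
\]
Thus $e^{\Delta_t(x,\theta_*)}\le\sum_rM(r)$, where $r$ ranges over the possible values of $\hat\theta_t(x)$. Each value is determined by $S+1$ counts in $\{0,\dots,t-1\}$, so
\begin{equation}\label{eq:types}
\E\big[e^{\Delta_t(x,\theta_*)}\big]\le t^{S+1}.
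\end{equation}

\emph{The sampled kernels.} Let
\[
W:=\sum_{\ell\ge1}\sum_x t_\ell^{-(S+3)}\Big(e^{\Delta_{t_\ell}(x,\theta_*)}+e^{\Delta_{t_\ell}(x,\theta_\ell)}\Big).
\]
By Lemma~\ref{lem:ps}, replacing each $\theta_\ell$ by $\theta_*$ leaves $\E[W]$ unchanged. The times $t_\ell$ are distinct, so \eqref{eq:types} gives
\[
\E[W]\le2\sum_{t\ge1}\sum_xt^{-(S+3)}\,\E\big[e^{\Delta_t(x,\theta_*)}\big]\le2SA\sum_{t\ge1}t^{-2}\le4SA .
\]

\emph{Summation.} Put $U:=\tau+W+2$, so that $U\ge3$ and $\log\E[U]\le\lambda$. Let step $t\le\tau$ lie in epoch $\ell$. By the definition of $W$, both $\Delta_{t_\ell}(x_t,\theta_*)$ and $\Delta_{t_\ell}(x_t,\theta_\ell)$ are at most $\log(t_\ell^{S+3}W)\le(S+4)\log U$. Now use \eqref{eq:rules} with $h_t^2\le2$, then the triangle inequality through $\hat\theta_{t_\ell}(x_t)$, and finally $S\ge2$:
\[
(n_t(x_t)+1)h_t^2\le2n_{t_\ell}(x_t)h_t^2+2\le4\Delta_{t_\ell}(x_t,\theta_*)+4\Delta_{t_\ell}(x_t,\theta_\ell)+2\le25S\log U .
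\]
By \eqref{eq:harmonic}, it follows that $\sum_{t\le\tau}h_t^2\le25S\Lambda\log U\le50S^2A\log^2U$. The function $\log^2$ is concave on $[3,\infty)$, so $\E[\log^2U]\le\lambda^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}\label{app:thm1}
\textbf{Theorem~\ref{thm1}} (restated)\textbf{.} Under Assumptions~\ref{ass:ssp} and~\ref{ass:cmin}, $R_K=\order(\B S\sqrt{AK}\,L+\B S^2AL^2)$.

\begin{proof}
Each step costs at least $\cmin$, so \eqref{eq:master} with $m=1$ gives
\[
\cmin\E[\tau]\le\B K+R(T)\le4\B K+506\B S^2A\lambda^2 .
\]
Since $\B\ge\cmin$ and $1\le\lambda^2\le8e^{\lambda/2}$,
\[
e^\lambda=\E[\tau]+5SA\le515\,\frac{\B S^2AK}{\cmin}\,\lambda^2\le4120\,e^{2L}e^{\lambda/2}.
\]
Hence $\lambda\le4L+17\le21L$ for every $T$. In particular $\E[\tau]$ stays bounded as $T\to\infty$, so $T_K<\infty$ almost surely. By monotone convergence $R(T)\to R_K$, and \eqref{eq:master} yields
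\[
R_K=\order\big(\B K/m+m\B S^2AL^2\big)\qquad\text{for every integer }m\ge1 .
\]
Take $m=\big\lceil\sqrt{K/A}\,/(SL)\big\rceil$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}\label{app:thm2}
\textbf{Theorem~\ref{thm2}} (restated)\textbf{.} Under Assumption~\ref{ass:ssp}, running with the costs $\max\{c,\epsilon\}$ gives
\[
R_K=\order\big(\B S\sqrt{AK}\,L_\epsilon+(\B+\epsilon\T)S^2AL_\epsilon^2+\epsilon\T K\big).
\]

\begin{proof}
Let $V_\epsilon$ be the optimal value for the raised costs. Following $\pi^*(\cdot;\theta)$ shows that $V_\epsilon(s;\theta)\le V(s;\theta)+\epsilon\T$. The perturbed problem therefore satisfies both assumptions, with $\B+\epsilon\T$ in place of $\B$ and $\epsilon$ in place of $\cmin$. The true costs are at most the raised ones, so $R_K$ exceeds the regret of the perturbed problem by at most $\epsilon\T K$. By Theorem~\ref{thm1},
\[
R_K\le\order\Big((\B+\epsilon\T)\big(S\sqrt{AK}\,L_\epsilon+S^2AL_\epsilon^2\big)\Big)+\epsilon\T K .
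\]
To finish, apply $S\sqrt{AK}\,L_\epsilon\le K+S^2AL_\epsilon^2$ to the term multiplied by $\epsilon\T$.
\end{proof}

For $K\ge S^2A$ and $\epsilon=(S^2A/K)^{2/3}$, the bound becomes
\[
R_K=\order\big(\B S\sqrt{AK}\,L_\epsilon^2+(S^2A)^{2/3}K^{1/3}\T+S^2A\T L_\epsilon^2\big).
\]
Theorem~2 of \citet{jcjl} is stated with the logarithm $\tilde L=\log(K\B\T SA)$, which presupposes a lower bound on $\B$, since otherwise $\tilde L$ can vanish. Under the customary normalization $\B\ge1$ we have $L_\epsilon\le2\tilde L$. As $\T\ge1$, each term above is then at most a constant times a term of their bound.

\end{document}
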